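# Minimax Optimal Fair and Robust Regression without Rank Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2026) post-process a robust regression estimator with $L_2$ error $n^{-\mu}$ to satisfy demographic parity. Their excess risk is $n^{-2r\mu/(2r+1)}$ relative to the best rank-preserving fair predictor, whose quantile function is assumed to have $r$ derivatives. For the Cauchy and Tukey losses, that benchmark can be far from the best fair predictor. We show that a linear program competes with all fair predictors at the faster rate $n^{-4\mu/3}+n^{-1/2}$. It needs no convexity of the loss, no smoothness or uniqueness of the optimal predictor, and no moments of the noise. For $\beta$-Hölder regression functions in dimension $d$, it attains $n^{-2\beta/(2\beta+d)}+n^{-1/2}$. Both rates are minimax optimal for each of the Cauchy, Huber, least absolute deviation, quantile and Tukey losses. Against the original smooth rank-preserving benchmark, we obtain $n^{-2\mu}+n^{-1/2}$.

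## 1. Introduction

### 1.1. Background and Motivation

Robust losses protect a regression from heavy-tailed noise, while demographic parity (DP) asks that its predictions have the same law in every sensitive group. Cui et al. (2026) combine the two by passing within-group ranks through a common quantile function. Their Theorem 4.2 shows that the best such function $Q^*$ is optimal among rank-preserving fair predictors. Their Theorem 4.5 bounds the excess risk of a spline estimator by $O_p(n^{-2\nu r}+n^{-\mu+\nu})$, which is $O_p(n^{-2r\mu/(2r+1)})$ for the best $\nu$.

Two questions remain. The first is whether one can compete with the best fair predictor, which for a non-convex loss need not be a monotone function of the score. The second is how fast this can be done. The rate above is always slower than $n^{-\mu}$, whereas the excess risk of unconstrained regression is of order $n^{-2\mu}$.

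### 1.2. Our Contributions

**(i) Optimality among all fair predictors.** We give a polynomial-time post-processing method with an oracle inequality against every fair predictor (Theorem 4.2). It covers exact DP and every Wasserstein tolerance, and the noise law is unknown.

**(ii) Faster rates.** The following table compares the bounds.

| Result | Benchmark | Smoothness of $Q^*$ | Excess risk |
|---|---|---|---|
| Cui et al., Theorem 4.5 | rank-preserving | $r\ge1$ | $n^{-2r\mu/(2r+1)}$ |
| Corollary 4.3 | all fair predictors | none | $n^{-4\mu/3}+n^{-1/2}$ |
| Theorem 4.4(b), Hölder classes | all fair predictors | none | $n^{-2\beta/(2\beta+d)}+n^{-1/2}$ |
| Theorem 4.5 | rank-preserving | Lipschitz | $n^{-2\mu}+n^{-1/2}$ |

**(iii) Matching lower bounds.** The second and third rows are optimal up to constants for all five losses (Theorem 4.4).

### 1.3. Related work

**Fair Regression.** For squared loss, Chzhen et al. (2020) and Le Gouic et al. (2020) identify the fair optimum through a Wasserstein barycenter. Fukuchi (2025) obtains minimax results when the transport maps are bi-Lipschitz. Agarwal et al. (2019) treat Lipschitz losses over a given hypothesis class by discretization and oracle calls.

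The closest works besides Cui et al. are Feng et al. (2026) and Wang et al. (2026). They formulate exact and approximate DP for general losses as transport problems. Their estimators rest on the Spence–Mirrlees condition, which makes monotone maps optimal and which fails in general for the Cauchy and Tukey losses. Feng et al. bound a different criterion, the $L_2$ distance to the optimum, assuming also a smooth $Q^*$ and quadratic growth of the risk. The rates of Wang et al. concern a known conditional cost. We use none of these conditions in Theorems 4.2 and 4.4.

**Tools.** Randomized ranks give exact DP in Chzhen and Schreuder (2022), and linear programming is used for fair post-processing by Xian et al. (2023). Semiconcavity of transport potentials is classical (Gangbo and McCann, 1996). Carlier et al. (2024) use a bounded density to control the set where the gradient of a convex potential varies quickly. This is the mechanism behind our exponent $4/3$, which also appears in the comparison inequalities of Audibert and Tsybakov (2007). Our main new step is Lemma A.3. It bounds the excess risk of any approximate plug-in solution without describing the optimal predictor.

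## 2. Preliminaries

### 2.1. Robust Regression

Let $S\in\{1,\dots,K\}$, with $p_s=P(S=s)>0$, and let
$$Y=f_0(X,S)+\eta ,$$
where $f_0(X,S)$ is integrable and $\eta$ is independent of $X$ given $S$. This is the model of Cui et al., except that the noise law may depend on the group and need not have moments.

The loss is $L(a,y)=\rho(a-y)$. By *the five losses* we mean the following, with fixed tuning constants:

- Cauchy: $\rho(t)=\log(1+\kappa^2t^2)$.
- Huber: $\rho(t)=t^2/2$ for $|t|\le\zeta$, and $\zeta|t|-\zeta^2/2$ otherwise.
- Least absolute deviation (LAD): $\rho(t)=|t|$.
- Quantile: $\rho(t)=t(\tau-\mathbb I\{t<0\})$.
- Tukey: $\rho(t)=\frac{c^2}{6}\{1-(1-t^2/c^2)_+^3\}$.

Predictors may be randomized and take values in a compact interval $\mathcal A\subset[-B,B]$. Define
$$\ell_s(t)=\mathbb E[\rho(t-\eta)-\rho(-\eta)\mid S=s],\qquad \mathcal R(g)=\mathbb E\,\ell_S\big(g(X,S)-f_0(X,S)\big).$$
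Whenever the usual risk is finite, it differs from $\mathcal R$ by a constant, so excess risks agree.

### 2.2. Fairness and the Benchmark

Let $\nu_s^g$ be the law of $g(X,S)$ given $S=s$. With the unfairness measure of Cui et al., set
$$\mathcal U(g)=\max_{s,s'}W_1(\nu^g_s,\nu^g_{s'}),\qquad \mathcal R^*_\varepsilon=\inf\{\mathcal R(g):\mathcal U(g)\le\varepsilon\}.$$
DP is the case $\varepsilon=0$. If $\rho$ is $c_L$-Lipschitz, transporting every group's output to $\nu_1^g$ shows that
$$\mathcal R(g)+c_L\,\mathcal U(g)\ge\mathcal R_0^*\quad\text{for every predictor }g.\tag{1}$$

For an estimator $\hat g$, the quantities $\mathcal R(\hat g)$ and $\mathcal U(\hat g)$ are conditional on the data. We write $\bar g$ for the predictor that treats the data as internal randomization. Then $\mathcal R(\bar g)=\mathbb E\mathcal R(\hat g)$ and, by convexity, $\mathcal U(\bar g)\le\mathbb E\,\mathcal U(\hat g)$.

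## 3. Methodology

### 3.1. Toy Example: Suboptimality of Rank Preservation

Take two equally likely groups with $f_0(X,1)$ uniform on $[0,M]$ and $f_0(X,2)$ uniform on $[1,M+1]$, and let $\mathcal A=[0,M+1]$. Use the Cauchy or Tukey loss and the noise of Appendix C.2. Then $\ell_1=\ell_2=\ell$ is even, nondecreasing in $|t|$, and zero only at $0$.

A rank-preserving fair predictor gives the same output to two individuals of equal rank, whose scores differ by $1$. Its risk is therefore at least $\frac12\min_t\{\ell(t)+\ell(t-1)\}>0$, for every $M$.

Now predict $f_0$, except that values above $M$ are reduced by $M$. This predictor is fair and has risk $\ell(M)/(2M)$, which tends to $0$. Rank preservation can thus multiply the cost of fairness by an arbitrarily large factor.

### 3.2. Estimation Procedure

We use a base estimator $\hat f$, a labeled sample $\mathcal D_1$ and an unlabeled sample $\mathcal D_2$. The three are independent, and both samples have size $n$. Let $\mathcal A_n$ consist of $\lceil n^{1/4}\rceil+1$ equally spaced points of $\mathcal A$, including its endpoints.

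**Step 1: Estimating the cost.** Let $z_{s1}\le\dots\le z_{sn_s}$ be the scores $\hat f(X_i,s)$ of the $n_s$ points of $\mathcal D_1$ in group $s$. Put
$$\hat\ell_s(t)=\frac1{n_s}\sum_{i:S_i=s}\rho\big(t-Y_i+\hat f(X_i,s)\big).$$

**Step 2: Linear program.** Over probability vectors $\pi_{si}$ on $\mathcal A_n$, with $\nu_s=n_s^{-1}\sum_i\pi_{si}$, solve
$$\min\ \frac1n\sum_{s,i}\sum_{a\in\mathcal A_n}\pi_{si}(a)\,\hat\ell_s(a-z_{si})\quad\text{subject to}\quad W_1(\nu_s,\nu_{s'})\le\varepsilon\ \text{ for all }s,s'.$$
On a grid, $W_1$ is a weighted $\ell_1$ distance between cumulative sums. This is therefore a linear program of polynomial size, whatever the loss.

For $u\in(0,1)$, let $\hat\pi_s(u)$ be the solution vector of index $(s,\lceil n_su\rceil)$. A group with $n_s=0$ is omitted from the program and receives $\hat\pi_s(u)\equiv\nu_{s'}$, where $s'$ is the first nonempty group.

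**Step 3: Prediction by randomized rank.** Attach independent uniform tie-breakers to the points of $\mathcal D_2$ and to the new point $(x,s)$. Among the $N_s$ points of $\mathcal D_2$ in group $s$, let $J$ count those ranked below $(x,s)$ by $\hat f$. Draw $W$ uniformly from $(0,1)$ and set
$$\hat U=\frac{J+W}{N_s+1},\qquad \hat g(x,s)\sim\hat\pi_s(\hat U).$$

**A rank-preserving variant.** An application may require the order within each group to be kept. In that case take $W=0$ and output $\hat g^{\uparrow}=\hat Q(\hat U)$. Here $\hat Q$ minimizes $\sum_{i\in\mathcal D_1}\rho(Q(\hat U_i)-Y_i)$ over nondecreasing $Q:[0,1]\to\mathcal A$. Up to sample splitting and tie-breaking, this is the isotonic estimator suggested by Feng et al.

## 4. Theoretical Results

### 4.1. Optimality among All Fair Predictors

**Assumption 4.1.**

(i) $\rho$ is $c_L$-Lipschitz.

(ii) Each $\ell_s$ has an $H$-Lipschitz derivative.

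(iii) $|f_0|\le B$ and $|\hat f|\le B$.

(iv) Given $S=s$, the score $f_0(X,S)$ has a density bounded by $\Lambda$.

Conditions (i) and (iv) are assumed by Cui et al. Condition (ii) holds for the Cauchy, Huber and Tukey losses under any noise, and for the LAD and quantile losses when the noise density is bounded. These are the cases in which Cui et al. justify their quadratic upper bound on the risk. Condition (iii) is additional, and Theorem 4.5 does not use it.

Group-wise shifts of $\hat f$ cancel in Steps 1–3, so only the centered error matters:
$$h(x,s)=\hat f(x,s)-f_0(x,s)-b_s,\qquad b_s=\mathbb E[\hat f-f_0\mid S=s,\hat f].$$
Note that $\|h\|_2\le\|\hat f-f_0\|_2$. Define the *threshold error*
$$\mathcal T=\sum_sp_s\sup_{t\in\mathbb R}\mathbb E\Big[\big(2|h(X,S)|-|f_0(X,S)-t|\big)_+\Bigm|S=s\Big],$$
where the expectation includes $\hat f$. An error contributes only when it is comparable to, or larger than, the distance from the score to $t$.

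**Theorem 4.2** (Oracle Inequality). *Under Assumption 4.1(i)–(iii), for all $\varepsilon\ge0$ and $n\ge1$,*
$$\mathbb E\mathcal R(\hat g)-\mathcal R^*_\varepsilon\le C(c_L+HB)\Big(\mathcal T+B\sqrt{K/n}\Big),$$
*where $C$ is an absolute constant. Moreover,*
$$\mathcal U(\bar g)\le\varepsilon,\qquad \mathbb E\,\mathcal U(\hat g)\le\varepsilon+B\sum_s(np_s)^{-1/2}.$$

Thus the constraint holds exactly on average over the data, and up to $O_p(n^{-1/2})$ given the data. For $\varepsilon>0$ the benchmark is the optimal trade-off between risk and unfairness. It is at least as good as any $\mathcal A$-valued interpolated predictor of Cui et al. with the same unfairness.

### 4.2. Convergence Analysis for Excess Risk

**Corollary 4.3** (Convergence Rate). *We always have $\mathcal T\le2\mathbb E|h|$. Under Assumption 4.1:*

*(a) $\mathcal T\le6\Lambda^{1/3}(\mathbb Eh^2)^{2/3}$.*

*(b) If $\mathbb E|h(x,s)|^3\le\delta^3$ for almost every $(x,s)$, then $\mathcal T\le16\Lambda\delta^2$.*

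*(c) If $\varepsilon=0$ and $\|\hat f-f_0\|_2=O_p(n^{-\mu})$, then*
$$|\mathcal R(\hat g)-\mathcal R_0^*|=O_p\big(n^{-4\mu/3}+n^{-1/2}\big).$$

For all $0<\mu\le1/2$ and $r\ge1$, we have $\min(4\mu/3,1/2)>2r\mu/(2r+1)$. When $\mathcal A$ contains the range of $Q^*$, part (c) therefore improves both the rate and the benchmark of Cui et al.

### 4.3. Minimax Optimality

To cover all estimators, fair or not, we use the regret
$$\mathcal E(\hat g)=\mathcal R(\bar g)-\mathcal R_0^*+c_L\,\mathcal U(\bar g).$$
It is nonnegative by (1), and it equals the expected excess risk when $\bar g$ satisfies DP. We take $\mathcal A=[-B,B]$ and consider two models.

- $\mathcal P_\delta$ contains the pairs $(P,\hat f)$, with $\hat f$ deterministic, that satisfy Assumption 4.1 and $\|\hat f-f_0\|_2\le\delta$. An estimator receives $\hat f$ and $2n$ labeled observations.
- $\mathcal H_\beta$ contains the laws satisfying Assumption 4.1(i), (ii), (iv) and the following conditions. We have $|f_0|\le B$, $p_s\ge p_{\min}$ and $P(|\eta|\le\sigma\mid S)\ge3/4$. Given $S$, the covariate $X\in[0,1]^d$ has a density between $1/2$ and $2$. Each $f_0(\cdot,s)$ extends to $\mathbb R^d$ with $\beta$-Hölder norm at most $R_0$. An estimator receives $3n$ labeled observations.

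**Theorem 4.4** (Minimax Rates). *Fix one of the five losses, $\beta>0$, $d\ge1$ and $K=2$. Suppose that $B,H,\Lambda,R_0,\sigma$ and $1/p_{\min}$ exceed a constant depending only on the loss, $\beta$ and $d$. Then, for large $n$ and all $\delta\in[0,1]$,*
$$\text{(a)}\quad\inf_{\hat g}\sup_{\mathcal P_\delta}\mathcal E(\hat g)\asymp\delta^{4/3}+n^{-1/2},\qquad\text{(b)}\quad\inf_{\hat g}\sup_{\mathcal H_\beta}\mathcal E(\hat g)\asymp n^{-\frac{2\beta}{2\beta+d}}+n^{-1/2}.$$
*The constants do not depend on $n$ or $\delta$. The upper bounds hold for every fixed $K$ and every Lipschitz loss, and Steps 1–3 attain them with $\mathcal U(\bar g)=0$.*

For $\beta\le d/2$, the rate in (b) is the usual one for unconstrained regression. The term $n^{-1/2}$ is unavoidable even when only the group proportion is unknown. These are worst-case statements, and they do not exclude faster rates under extra curvature conditions.

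### 4.4. The Rank-Preserving Benchmark

Let $F_s$ be the distribution function of $f_0(X,S)$ given $S=s$.

**Theorem 4.5.** *Suppose Assumption 4.1(i), (ii) and (iv) hold. Let $Q^*:[0,1]\to\mathcal A$ be nondecreasing and $c_Q$-Lipschitz, and put $g^*=Q^*(F_S(f_0))$. Conditionally on $\hat f$,*
$$\mathbb E\big(\mathcal R(\hat g^\uparrow)-\mathcal R(g^*)\big)_+\le2H\Lambda c_Q\|h\|_2^2+Cc_LB\sqrt{K/n},$$
*and $\mathbb E\,\mathcal U(\hat g^\uparrow)\le CB\sum_s(np_s)^{-1/2}$. Without (ii), the same holds with the first term replaced by $2c_L\Lambda c_Q\|h\|_2$.*

In the setting of Cui et al. this gives $O_p(n^{-2\mu}+n^{-1/2})$, already for $r=1$ and with no spline dimension to tune.

## 5. Extension to Conditional Demographic Parity

Suppose parity is required only within the strata of a discrete control variable with $m$ values. Treat the $Km$ pairs of a group and a stratum as the groups, and impose the constraints of Step 2 only within strata. An empty group copies a nonempty group of its stratum. If the whole stratum is empty, it outputs a fixed grid point.

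The feasible set of output laws remains compact, convex and stable under the rounding in Appendix A. The proof of Theorem 4.2 therefore applies unchanged, with $Km$ in place of $K$ and the best conditionally fair predictor as the benchmark.

## A. Proof of Theorem 4.2

### A.1. Ranks

Fix $\hat f$. Let $G_s$ and $q_s$ be the distribution and quantile functions of $\hat f(X,s)$ given $S=s$. For a point with score $z$ and tie-breaker $\xi$, define the population rank
$$U^\circ=G_s(z-)+\xi\{G_s(z)-G_s(z-)\}.$$
Given $S=s$, it is uniform, and $q_s(U^\circ)=\hat f(X,s)$ almost surely.

**Lemma A.1.** *Condition on $\hat f$ and on $S=s$ for the new point.*

*(a) $\hat U$ is uniform when $\mathcal D_2$ is averaged out.*

*(b) There is a function $\Gamma_s$ of $\mathcal D_2$, with $\mathbb E\Gamma_s\le C(np_s)^{-1/2}$, such that $\mathbb E[|q(\hat U)-q(U^\circ)|\mid\mathcal D_2]\le4B\Gamma_s$ for every monotone $q:[0,1]\to[-B,B]$. This also holds with $W=0$.*

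*(c) For measurable $k:[0,1]\to[0,1]$, we have $\mathbb E\big|\mathbb E[k(\hat U)\mid\mathcal D_2]-\int_0^1k\big|\le\frac12(np_s)^{-1/2}$.*

*Proof.* Given $N_s=N$, the population ranks of the new point and of the $N$ sample points are independent uniforms. Almost surely they induce the order used in Step 3. Hence $J$ is uniform on $\{0,\dots,N\}$, which proves (a).

For (b), let $\Gamma_s$ be $1/(N+1)$ plus the Kolmogorov distance between the empirical law of the $N$ ranks and the uniform law. Put $\Gamma_s=1$ if $N=0$. Then $|\hat U-U^\circ|\le\Gamma_s$. For each $t$, the indicators of $q(\hat U)>t$ and $q(U^\circ)>t$ differ only if $U^\circ$ is within $\Gamma_s$ of a fixed point. Integrating over $t\in[-B,B]$ gives $4B\Gamma_s$. The bound on $\mathbb E\Gamma_s$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality and $\mathbb E(N_s+1)^{-1}\le(np_s)^{-1}$.

For (c), the conditional mean is $\sum_{j=0}^Nw_jk_j$. Here the $w_j$ are uniform spacings and $k_j$ is the mean of $k$ on $[j/(N+1),(j+1)/(N+1)]$. The spacings are Dirichlet$(1,\dots,1)$, so this sum has mean $\int k$ and variance at most $1/(4(N+2))$. ∎

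### A.2. Stability of the Constrained Problem

Call a predictor *feasible* if it is $\mathcal A_n$-valued and $\mathcal U(g)\le\varepsilon$. For bounded $f$, put
$$\mathcal R_f(g)=\mathbb E\,\ell_S(g-f),\qquad V(f)=\inf_{g\text{ feasible}}\mathcal R_f(g).$$

**Lemma A.2.** *There are $\psi_s:\mathcal A_n\to\mathbb R$ and $\gamma\in\mathbb R$ such that the functions $\varphi_s(z)=\min_{a\in\mathcal A_n}\{\ell_s(a-z)-\psi_s(a)\}$ satisfy*
$$V(f)\ge\gamma+\mathbb E\varphi_S(f)\quad\text{for all bounded }f,$$
*with equality at $f=f_0$.*

*Proof.* Let $\mathcal C$ be the compact convex set of $K$-tuples of laws on $\mathcal A_n$ with pairwise $W_1$ distances at most $\varepsilon$. Write $\langle\psi,\nu\rangle=\sum_sp_s\sum_a\psi_s(a)\nu_s(a)$.

Given an $\mathcal A_n$-valued $g$ and $\nu\in\mathcal C$, a maximal coupling in each group turns $g$ into a predictor with laws $\nu$. The risk increases by at most $c_LB\sum_sp_s\|\nu_s-\nu^g_s\|_1$. Therefore
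$$V(f_0)=\inf_{g,\ \nu\in\mathcal C}\ \max_{\|\psi\|_\infty\le c_LB}\big\{\mathcal R(g)+\langle\psi,\nu-\nu^g\rangle\big\}.$$
The triples $(\mathcal R(g),\nu^g,\nu)$ form a finite-dimensional convex set, and $\psi$ ranges over a compact convex set. The minimax theorem gives a $\psi$ with
$$V(f_0)=\min_{\nu\in\mathcal C}\langle\psi,\nu\rangle+\inf_g\mathbb E[\ell_S(g-f_0)-\psi_S(g)].$$
Call the first term $\gamma$. The second is $\mathbb E\varphi_S(f_0)$. For any $f$ and feasible $g$,
$$\mathcal R_f(g)\ge\mathbb E\varphi_S(f)+\langle\psi,\nu^g\rangle\ge\mathbb E\varphi_S(f)+\gamma.\qquad∎$$

**Lemma A.3.** *There are measures $m_s$ of mass at most $2c_L+18HB$, not depending on $h$ or $g$, with the following property. For every function $h$ with $|h|\le4B$ and every feasible $g$,*
$$\mathcal R(g)-V(f_0)\le2\{\mathcal R_{f_0+h}(g)-V(f_0+h)\}+\sum_sp_s\int\mathbb E\big[(2|h|-|f_0-t|)_+\mid S=s\big]\,m_s(dt).$$

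*Proof.* By Assumption 4.1(ii), for every $f$ and every predictor $g'$,
$$\mathcal R_{f+h}(g')+\mathcal R_{f-h}(g')\le2\mathcal R_f(g')+H\|h\|_2^2 .$$
First take $f=f_0+h$ and $g'=g$. Then take $f=f_0$ and minimize over feasible $g'$. We obtain
$$\mathcal R(g)\le2\mathcal R_{f_0+h}(g)-V(f_0+2h)+H\|h\|_2^2,$$
$$V(f_0+h)\le2V(f_0)-V(f_0-h)+H\|h\|_2^2.$$
Write $e=\mathcal R_{f_0+h}(g)-V(f_0+h)$. Combining the two inequalities gives
$$\mathcal R(g)-V(f_0)\le2e+3V(f_0)-2V(f_0-h)-V(f_0+2h)+3H\|h\|_2^2 .$$
Only $V(f_0)$ has a positive coefficient, so Lemma A.2 applies to all three values, and $\gamma$ cancels. With $u_s(z)=Hz^2/2-\varphi_s(z)$, the result is
$$\mathcal R(g)-V(f_0)\le2e+\mathbb E\big[2u_S(f_0-h)+u_S(f_0+2h)-3u_S(f_0)\big].\tag{2}$$

The function $u_s$ is a maximum of convex functions, hence convex, and $\varphi_s$ is $c_L$-Lipschitz. All arguments in (2) lie in $[-9B,9B]$. On this interval,
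$$u_s(z)=\text{affine}+\int(z-t)_+\,m_s(dt),$$
where $m_s$ is the restriction of the measure $u_s''$ to $(-9B,9B)$. Its mass is at most $2c_L+18HB$.

The affine part cancels in (2). The function
$$t\mapsto2(z-h-t)_++(z+2h-t)_+-3(z-t)_+$$
is a tent of height $2|h|$ at $t=z$, whose base has endpoints $z-h$ and $z+2h$. It is thus at most $(2|h|-|z-t|)_+$. Integrating against $m_s$ completes the proof. ∎

### A.3. Completion of the Proof

**1. Discretization.** Round a prediction without bias to one of its two neighbors in $\mathcal A_n$. This does not increase $W_1$ distances, because the piecewise linear interpolant of a 1-Lipschitz function is 1-Lipschitz. The rounding variance is at most $B^2/\sqrt n$. Hence
$$V(f_0)\le\mathcal R^*_\varepsilon+HB^2/(2\sqrt n).\tag{3}$$

**2. The linear program.** Condition on $\hat f$, and note that $f_0+h=\hat f-b_S$ and $|h|\le4B$. Subtract $n_s^{-1}\sum_{i:S_i=s}\rho(-\eta_i)$ from $\hat\ell_s$, which does not change the minimizers. Put $\hat p_s=n_s/n$ and $\hat q_s(u)=z_{s,\lceil n_su\rceil}$. For Markov kernels $\pi_s$ from $(0,1)$ to $\mathcal A_n$, define
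$$\mathcal J(\pi)=\sum_sp_s\int_0^1\sum_a\pi_s(u)(a)\,\ell_s\big(a-q_s(u)+b_s\big)\,du,$$
$$\hat{\mathcal J}(\pi)=\sum_{s:n_s>0}\hat p_s\int_0^1\sum_a\pi_s(u)(a)\,\hat\ell_s\big(a-\hat q_s(u)\big)\,du .$$

Consider the kernels with $(\int\pi_s(u)du)_s\in\mathcal C$. Over these, $\inf\mathcal J=V(f_0+h)$, as one sees by conditioning a predictor on $(U^\circ,S)$. Also, $\hat\pi$ minimizes $\hat{\mathcal J}$, since averaging $\pi_s$ over the $n_s$ rank intervals changes neither $\hat{\mathcal J}$ nor the output laws. Finally,
$$\sup_\pi|\hat{\mathcal J}-\mathcal J|\le4c_LB\sum_s|\hat p_s-p_s|+\sum_{s:n_s>0}\hat p_s\Big\{\sup_{|t|\le2B}|\hat\ell_s(t)-\ell_s(t+b_s)|+c_L\|\hat q_s-q_s\|_1\Big\}.$$

Condition also on the group labels in $\mathcal D_1$. Since $\eta$ is independent of $X$ given $S$,
$$\mathbb E\hat\ell_s(t)=\mathbb E[\ell_s(t+b_s+h)\mid S=s].$$
Because $h$ is centered within each group, this is within $\frac H2\mathbb E[h^2\mid S=s]$ of $\ell_s(t+b_s)$.

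The process $Z_s=\hat\ell_s-\mathbb E\hat\ell_s$ is Lipschitz. Variance bounds give $\mathbb E|Z_s(0)|\le2c_LB/\sqrt{n_s}$ and $\mathbb E|Z_s'(t)|\le c_L/\sqrt{n_s}$ for almost every $t$. Hence $\mathbb E\sup_{|t|\le2B}|Z_s(t)|\le6c_LB/\sqrt{n_s}$.

The quantity $\|\hat q_s-q_s\|_1$ equals the $L_1$ distance between the distribution functions, so its mean is at most $B/\sqrt{n_s}$. Both $\sum_{s:n_s>0}\hat p_s/\sqrt{n_s}$ and $\mathbb E\sum_s|\hat p_s-p_s|$ are at most $\sqrt{K/n}$. Consequently,
$$\mathbb E[\mathcal J(\hat\pi)-V(f_0+h)]\le22c_LB\sqrt{K/n}+H\,\mathbb Eh^2.\tag{4}$$

**3. Fairness.** Let $\tilde g$ be $\hat g$ with only $\mathcal D_2$ averaged out. By Lemma A.1(a), its group laws are $\int\hat\pi_s(u)du$. So $\tilde g$ is feasible, and $\mathcal U(\bar g)\le\varepsilon$ by convexity.

Apply Lemma A.1(c) to $k(u)=\hat\pi_s(u)((-\infty,t])$ and integrate over $t\in[-B,B]$. This gives $\mathbb EW_1(\nu_s^{\hat g},\nu_s^{\tilde g})\le B(np_s)^{-1/2}$. The triangle inequality yields the bound on $\mathbb E\,\mathcal U(\hat g)$.

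**4. Risk.** We have $\mathcal R_{f_0+h}(\tilde g)=\mathbb E\,\ell_S(A-q_S(U^\circ)+b_S)$, where $A\sim\hat\pi_S(\hat U)$. Replacing $q_S(U^\circ)$ by $q_S(\hat U)$ gives exactly $\mathcal J(\hat\pi)$. By Lemma A.1(b),
$$\mathcal R_{f_0+h}(\tilde g)\le\mathcal J(\hat\pi)+Cc_LB\sqrt{K/n}.\tag{5}$$
Apply Lemma A.3 to $\tilde g$ and take expectations over $\hat f$ and $\mathcal D_1$. The measures $m_s$ are not random, so (4) and (5) give
$$\mathbb E\mathcal R(\hat g)-V(f_0)\le Cc_LB\sqrt{K/n}+2H\,\mathbb Eh^2+(2c_L+18HB)\mathcal T .$$
The identity $\int_{-9B}^{9B}(2|h|-|f_0-t|)_+dt=4h^2$ shows that $\mathbb Eh^2\le\frac92B\mathcal T$. Adding (3) proves the theorem. ∎

## B. Proof of Corollary 4.3

The first claim is immediate. For (a), let $v>0$ and $w\ge0$. Then
$$(2|h|-w)_+\le(2v-w)_++2h^2/v .$$
The density bound gives $\mathcal T\le4\Lambda v^2+2\mathbb Eh^2/v$. Take $v=(\mathbb Eh^2/\Lambda)^{1/3}$.

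For (b), fix $(x,s)$. We have $\mathbb E(2|h(x,s)|-|w|)_+\le\min\{2\delta,8\delta^3/w^2\}$. The right side has integral $16\delta^2$ over $w\in\mathbb R$, and the density of $f_0-t$ is at most $\Lambda$.

For (c), apply Theorem 4.2 and part (a) conditionally on $\hat f$. By (1), the variable $\mathcal R(\hat g)-\mathcal R_0^*+c_L\mathcal U(\hat g)$ is nonnegative. Markov's inequality, applied to it and to $\mathcal U(\hat g)$, gives the claim. ∎

## C. Proof of Theorem 4.4

### C.1. Upper Bounds

Part (a) follows from Theorem 4.2 and Corollary 4.3(a). For (b), we build $\hat f$ from the first $n$ observations. We use the classical device of reading a location from the phase of a characteristic function.

Put $\omega=1/(2(B+\sigma))$ and $\chi_s=\mathbb E[e^{i\omega\eta}\mid S=s]$. Write
$$M_1+iM_2=\mathbb E[e^{i\omega Y}\mid X=x,S=s]=e^{i\omega f_0(x,s)}\chi_s .$$
Both $M_1$ and $\operatorname{Re}\chi_s$ are at least $\frac34\cos\frac12-\frac14>\frac14$. Since $|\omega f_0|\le1/2$, it follows that
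$$\arctan(M_2/M_1)=\omega f_0+\arg\chi_s .$$
The functions $M_1$ and $M_2$ have uniformly bounded $\beta$-Hölder norms.

We use Theorem 3.2 of Audibert and Tsybakov (2007). Suppose a binary label has a regression function in a fixed $\beta$-Hölder ball, and the design density on $[0,1]^d$ is bounded above and away from zero. Then, at almost every $x$, their local polynomial estimator from $m\ge1$ observations has error at least $t$ with probability at most $C_1\exp(-C_2m^{2\beta/(2\beta+d)}t^2)$, for all $t>0$.

Apply this in each group to Bernoulli labels with means $(1+\cos\omega Y_i)/2$ and $(1+\sin\omega Y_i)/2$. We obtain estimates $\hat M_1$ and $\hat M_2$, which we set to $0$ in an empty group. Define
$$\hat f=\omega^{-1}\arctan\big(\hat M_2/\max\{\hat M_1,1/4\}\big).$$
This is a Lipschitz function of $(\hat M_1,\hat M_2)$. The tail bound and a Chernoff bound for the group sizes give
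$$\mathbb E\big|\hat f(x,s)-f_0(x,s)-\omega^{-1}\arg\chi_s\big|^3\le Cn^{-3\beta/(2\beta+d)}$$
for almost every $(x,s)$. By Jensen's inequality, the centered error $h$ satisfies the same bound with $8C$ in place of $C$. Now apply Corollary 4.3(b) and Theorem 4.2, with $\pi(B+\sigma)$ in place of $B$ and with $\mathcal A$ unchanged.

### C.2. The Noise in the Lower Bounds

Throughout, $X$ is uniform on $[0,1]^d$ and independent of $S$. The noise has density $k(y)=\cos^2(\pi y/2)$ on $[-1,1]$ in both groups. Then $\ell=\ell_s$ is $C^2$, and
$$\int\big(\sqrt{k(y-t)}-\sqrt{k(y)}\big)^2dy\le\pi^2t^2/4 .$$

For the four even losses and $t\ge0$,
$$\ell'(t)=\int_0^\infty\rho'(y)\{k(y-t)-k(y+t)\}\,dy\ge0,\qquad\ell''(0)=-2\int_0^\infty\rho'k'>0 .$$
For the quantile loss, $\ell''=k$ and the minimizer lies in $(-1,1)$. In that case we translate the noise so that the minimizer is $0$.

In all five cases, $\ell$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $\ell(0)=0$ and $\ell''(0)>0$. Hence $\ell(t)\ge c_0t^2$ on $[-2B,2B]$ for some $c_0>0$.

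### C.3. The Term $n^{-1/2}$ in (a) and (b)

Let $f_0(x,1)=x_1$ and $f_0(x,2)=x_1+D$, and take $\hat f=f_0$ in (a). Only $p=P(S=2)$ is unknown. Let $r_s(g)$ be the risk in group $s$, and put $\Delta(g)=r_2(g)-r_1(g)$. The risk is $r_1(g)+p\Delta(g)$, while $\mathcal U$ does not depend on $p$. Denote the optimal fair risk by $v(p)$.

**Claim.** For suitable $D$ and $p_0\in(0,1)$, there are fair predictors $g_+$ and $g_-$, both optimal at $p_0$, with $\gamma_0:=\Delta(g_-)-\Delta(g_+)>0$.

*Huber, LAD and quantile losses.* Here $\ell$ is convex. For some $T$, it is affine with slope $\alpha_+>0$ on $[T,\infty)$ and with slope $-\alpha_-<0$ on $(-\infty,-T]$. Take $D=2T+2$ and choose $p_0$ with $(1-p_0)\alpha_+=p_0\alpha_-$.

Bound $\ell$ below by the first affine function in group 1 and by the second in group 2. Fair predictors have equal group means, so the resulting lower bound is the same for all of them. The constants $g_-=T+1$ and $g_+=T+2$ both attain it, and $\gamma_0=\alpha_++\alpha_-$.

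*Cauchy and Tukey losses.* Take $p_0=1/2$, and let $Z_s$ have the law of the score in group $s$. Gluing along the common output shows that fair predictors yield joint laws of $(Z_1,Z_2,A)$ with the prescribed first two marginals. Conversely, each such law gives a fair predictor by drawing $A$ given $Z_s$. Thus $2v(1/2)$ is the minimum over couplings of $\mathbb E\,\Phi(Z_2-Z_1)$, where
$$\Phi(w)=\min_{0\le t\le w/2}\{\ell(t)+\ell(w-t)\}.$$
The minimum over couplings is attained, by compactness.

Under an optimal coupling, let $t$ be the smallest minimizer for $w=Z_2-Z_1$. The outputs $A=Z_1+t$ and $A=Z_2-t$ define optimal fair predictors $g_-$ and $g_+$, with
$$\Delta(g_-)=-\Delta(g_+)=\mathbb E[2\ell(w-t)-\Phi(w)]\ge\mathbb E[2\ell(w/2)-\ell(w)].$$
For the Tukey loss, $\ell$ is eventually a positive constant. For the Cauchy loss, $\ell(w)=2\log w+O(1)$. Since $w\ge D-1$, the last expectation is positive for large $D$. This proves the claim.

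Using $g_\pm$ at $p_0\pm\theta$ gives
$$v(p_0+\theta)+v(p_0-\theta)\le2v(p_0)-\theta\gamma_0 .$$
Let $\bar g_\pm$ be the averages of an arbitrary estimator under $p_0\pm\theta$. The functional $\Delta$ is bounded, so Pinsker's inequality gives $|\Delta(\bar g_+)-\Delta(\bar g_-)|\le C\theta\sqrt n$. Applying (1) at $p_0$ to both averages shows that the two regrets sum to at least $\theta(\gamma_0-C\theta\sqrt n)$. Taking $\theta$ to be a small multiple of $n^{-1/2}$ gives the bound.

### C.4. The Term $\delta^{4/3}$ in (a)

Take $p_1=p_2=1/2$. Fix $\vartheta>0$ so small that $\ell''\ge m>0$ on $[-8\vartheta,8\vartheta]$, and such that the equations $\ell'(e_\pm)=-\ell'(\pm\vartheta)$ have solutions with $|e_\pm|\le2\vartheta$. Put $z(x)=\vartheta(2x_1-1)$ and $a^*(z)=z+\vartheta\operatorname{sign}z$. Define
$$\hat f(x,1)=z(x),\qquad\hat f(x,2)=f_0(x,2)=a^*(z(x))-e_{\operatorname{sign}z(x)} .$$

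For $0<w\le\vartheta$, split $(0,w]$ into $4n$ equal cells and choose signs $\epsilon_j\in\{\pm1\}$. Let $f_0(x,1)=\epsilon_jz(x)$ if $|z(x)|$ lies in cell $j$, and $f_0(x,1)=z(x)$ otherwise. The score in group 1 remains uniform on $[-\vartheta,\vartheta]$. Both score densities are at most $1/(2\vartheta)$, and $\|\hat f-f_0\|_2^2\le2w^3/\vartheta$. We may therefore take $w$ to be a small multiple of $\delta^{2/3}$.

All scores lie in $I=[-4\vartheta,4\vartheta]$. Clipping to $I$ increases neither risk nor unfairness, so we may assume that predictions lie in $I$. Let $[b]$ denote $b$ clipped to $[-\vartheta,\vartheta]$, and set
$$\psi(a)=\int_0^a\ell'([b])\,db .$$
This function is convex and $c_L$-Lipschitz. We minimize over $a\in I$ in each group.

- In group 2, the function $\ell(a-f_0(x,2))+\psi(a)$ is convex and has derivative zero at $a^*(z(x))$.
- In group 1, at score $z>0$, the function $\ell(a-z)-\psi(a)$ has derivative $\ell'(a-z)-\ell'([a])$. This is negative for $a<a^*(z)$, positive for $a>a^*(z)$, and at most $-mz$ on $[0,\vartheta]$. So every $a\le0$ exceeds the minimum by at least $m\vartheta z$. The case $z<0$ is symmetric.

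The predictor formed by these pointwise minimizers is fair. For any $g$, the two group means of $\psi(g)$ differ by at most $c_L\mathcal U(g)$. Hence every estimator satisfies
$$\mathcal E(\hat g)\ge\frac{m\vartheta}2\,\mathbb E\big[|f_0|\,\mathbb I\{\hat gf_0\le0\}\bigm|S=1\big].$$

Draw the signs independently and uniformly. A given cell contains none of the $2n$ observations with probability at least $1/2$. On that event its sign is independent of the estimator's input. The average regret is therefore at least
$$\frac{m\vartheta}{8}\,\mathbb E\big[|z(X)|\,\mathbb I\{|z(X)|\le w\}\big]=\frac{mw^2}{16}\asymp\delta^{4/3}.$$

### C.5. The Term $n^{-2\beta/(2\beta+d)}$ in (b)

Take $p_1=p_2=1/2$ and $w=1/\lceil n^{1/(2\beta+d)}\rceil$. Partition $[0,1]^d$ into cubes of side $w$ with lower corners $x^j$. In both groups, use
$$f_\epsilon(x)=x_1+w^\beta\sum_j\epsilon_j\,\phi\big((x-x^j)/w\big),\qquad\epsilon_j\in\{\pm1\},$$
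where $\phi\ne0$ vanishes outside $(0,1)^d$. We choose $\phi$ so that the score density stays bounded.

For $\beta\ge1$, take $\phi$ smooth with $|\partial_1\phi|\le1/2$. Then $\partial_1f_\epsilon\ge1/2$, and the density is at most $2$.

For $\beta<1$, take $\phi(y)=\min_i\min(y_i,1-y_i)$ on the cube, and let $n$ be so large that $w^{\beta-1}\ge2$. Each cell splits into $2d$ pyramids. On each pyramid, $f_\epsilon$ is affine with one partial derivative of size at least $w^{\beta-1}/2$. A cell thus contributes at most $4dw^{d-\beta}$ to the density. A given value is attained in at most $2w^{\beta-d}$ cells, so the density is at most $8d$.

In both cases the Hölder norms are uniformly bounded, so these laws belong to $\mathcal H_\beta$. The function $f_\epsilon$ is itself fair. Hence $\mathcal R^*_0=0$ and $\mathcal E(\hat g)\ge c_0\mathbb E(\hat g-f_\epsilon)^2$.

Changing one sign changes $f_\epsilon$ on a single cell, by a squared $L_2$ distance of order $w^{2\beta+d}$. By C.2, it changes the law of one observation by a squared Hellinger distance $O(1/n)$. The two sample laws thus have total variation distance bounded away from $1$. Summing the two-point testing bounds over the $w^{-d}$ cells (Assouad's lemma) gives a regret of order at least $w^{2\beta}$.

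Together, C.3–C.5 prove both lower bounds. ∎

## D. Proof of Theorem 4.5

**1. Estimation error.** Condition on $\hat f$ and $\mathcal D_2$. The pairs $(\hat U_i,Y_i)$ from $\mathcal D_1$ are then i.i.d., and
$$\mathcal R(\hat g^\uparrow)-\mathcal R(Q^*(\hat U))\le2\sup_Q\big|(\mathbb P_n-P)\{\rho(Q(\hat U)-Y)-\rho(-Y)\}\big|.$$
Each $Q$ is a constant in $[-B,B]$ plus a mixture of half-line indicators of total mass at most $2B$. Symmetrization and contraction therefore bound the expected supremum by $Cc_LB/\sqrt n$.

By Lemma A.1(b),
$$\mathbb E\big|\mathcal R(Q^*(\hat U))-\mathcal R(Q^*(U^\circ))\big|\le Cc_LB\sqrt{K/n}.$$
The predictor $\hat Q(U^\circ)$ is exactly fair given the data, so the same lemma gives the bound on $\mathbb E\,\mathcal U(\hat g^\uparrow)$.

**2. Ranking error.** Condition on $S=s$. Put $Z=f_0(X,s)$, $Z'=F_s^{-1}(U^\circ)$ and $T=Q^*\circ F_s$. Then $g^*=T(Z)$, $Q^*(U^\circ)=T(Z')$ and $0\le T'\le\Lambda c_Q$ almost everywhere.

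The variable $Z'$ has the law of $Z$ and is comonotone with $Z+h$. Optimality of the monotone coupling gives $\|Z'-(Z+h)\|_2\le\|h\|_2$. Hence $\|Z'-Z\|_2\le2\|h\|_2$, with norms taken within the group. Since $\ell_s$ is $c_L$-Lipschitz, this proves the version without (ii).

Under (ii), introduce the bounded function
$$\Psi(z)=\int_0^z\ell_s'(T(y)-y)\,T'(y)\,dy,$$
which plays the role of a transport potential. Then
$$\ell_s(T(Z')-Z)-\ell_s(T(Z)-Z)-\Psi(Z')+\Psi(Z)=\int_Z^{Z'}\{\ell_s'(T(y)-Z)-\ell_s'(T(y)-y)\}\,T'(y)\,dy .$$
The right side is at most $\frac12H\Lambda c_Q(Z'-Z)^2$. Also $\mathbb E\Psi(Z')=\mathbb E\Psi(Z)$, because $Z'$ and $Z$ have the same law. Averaging over the groups gives
$$\mathcal R(Q^*(U^\circ))-\mathcal R(g^*)\le2H\Lambda c_Q\|h\|_2^2 .$$
Adding the bounds of Step 1 proves the theorem. ∎
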